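# The Price of Deterring Click Fraud While Learning Click-Through Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction learns click-through rates from clicks that its own bidders can forge. We ask how much welfare it must give up so that no advertiser profits from any combination of a false bid and fake clicks, on its own ad or on its rivals'. We consider one ad slot over $T$ rounds, a fixed number of advertisers who each submit a single per-click bid, and constant click-through rates bounded away from zero. Fake clicks are free and unlimited, but genuine clicks cannot be hidden. We show that the optimal regret is $T^{3/4}$, up to logarithmic factors. We give an auction with regret $O(T^{3/4}\log T)$ under honest play, in which an advertiser's total expected gain from cheating is smaller than every inverse polynomial in $T$. Conversely, every individually rational auction without expected subsidies that keeps this gain below $(T/\ln T)^{1/4}$ has regret $\Omega((T/\log T)^{3/4})$. Truthful bidding alone is known to be compatible with regret about $\sqrt T$.

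## 1 Introduction

Much online advertising is sold by the click. An advertiser states what a click is worth to it, and the service provider estimates the *click-through rate* (CTR) of the ad. The product of these numbers decides who is shown and at what price. The advertiser therefore never has to estimate the value of an impression.

The weakness of this arrangement is that bidders can tamper with the estimates. An advertiser who clicks on its own ad raises its rank and lowers its price per click. One who clicks on a rival's ad changes what the auction learns about the competition. Such *click fraud* is hard to detect. Selling impressions instead [7] avoids the problem, but abandons per-click bidding.

Immorlica, Jain, Mahdian and Talwar [10] proposed to keep selling clicks and to remove the incentive for fraud through the learning algorithm. For their *click-based* estimators, the cost of a fake click is cancelled by the lower prices that follow, so the expected payment per impression changes by only $o(1)$. Mahdian and Tomak [13] carried the idea to pay-per-action advertising. The analysis in [10] holds the winner and the runner-up's score fixed. It leaves open whether the incentive can be removed when the estimates also decide who wins.

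Later work lets the winner change, but does not settle this question. Without fraud, deterministic auctions that are truthful for every realization of the clicks have regret $\tilde\Theta(T^{2/3})$ [2, 5], and randomized truthful auctions achieve $\tilde O(\sqrt T)$ [1]. Bandit algorithms can tolerate a bounded amount of manipulation [6, 12]. In particular, Xu, Kumar and Abernethy [17] give a truthful auction with regret $\tilde O(T^{2/3}+C)$ under $C$ corruptions. These results limit the damage done by fraud, but do not make it unprofitable. A third line of work lets agents report their own rewards [4, 11, 16]. There, Kandasamy et al. [11] bound both the regret and the gain from lying by $\tilde O(T^{2/3})$.

In this paper, we determine the cost of removing the incentive. We study one slot, a fixed number of advertisers, and constant CTRs bounded away from zero. A scammer may add any number of clicks to any ads, but cannot remove clicks. We prove two results.

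- There is a pay-per-click auction with regret $O(T^{3/4}\log T)$ in which false bids and fraud increase an advertiser's expected utility by at most $T^{-(\ln T)/2}$. This bound is on the total over all rounds (Theorem 1).
- Consider any auction that, in expectation, is individually rational and pays no subsidies. If its regret is at most $R$, where $\sqrt T\le R\le c(T/\ln T)^{3/4}$ for a constant $c$, then some advertiser can gain $\Omega(T/(R\log T))$ (Theorem 2).

Thus $T^{3/4}$ is a threshold. Just below it a gain of about $T^{1/4}$ is unavoidable, and just above it the gain can be made negligible.

Here is the intuition for the exponent. Regret $R$ forces an advertiser's share to swing from small to large as its value per impression crosses a window of width $R/T$. The estimate of its CTR has error about $T^{-1/2}$. An advertiser who knows its CTR can repair unlucky runs with about $\sqrt T$ fake clicks, which is worth about $T/R$. Since fraud only adds clicks, the auction can respond by taxing clicks, but truthfulness limits the tax to about $R/T$ per click. The tax $R/\sqrt T$ exceeds the gain $T/R$ when $R>T^{3/4}$.

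Section 2 gives the model and Section 3 describes the auction. Section 4 defines fraud-proofness and proves that the auction has this property. Section 5 proves the lower bound, and Section 6 discusses the limits of the results.

## 2 Setting

A service provider sells one ad slot for $T$ rounds to $K\ge2$ advertisers. Advertiser $i$ has a value $v_i\in(0,1]$ per genuine click and a CTR $\lambda_i\in[\lambda_0,1]$. The provider knows $T$, $K$ and $\lambda_0\in(0,1/3]$, but not the values or the CTRs. We treat $K$ and $\lambda_0$ as constants, assume that $T$ is large, and write $L=\ln T$.

Each advertiser submits one bid $b_i\in(0,1]$. In each round the mechanism, which may be randomized, shows one ad or none. If ad $i$ is shown, it receives a genuine click with probability $\lambda_i$, independently of the past. A *scammer* may then add a fake click. The mechanism learns only whether the ad was clicked. The scammer knows the values, bids and CTRs, and everything that has happened so far, including the genuine outcome of the current round. Fake clicks cost nothing to produce.

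A round should be thought of as a unit of time in which at most one genuine user arrives. A mechanism can ignore how many impressions a round contains and count at most one click in it. Inserted impressions, as considered in [10], then matter only by turning a round without a click into a round with one.

The *utility* of advertiser $i$ is $v_i$ times its number of genuine clicks, minus its payment. The *regret* of a mechanism is the largest possible difference, over all values and CTRs, between $T\max_i v_i\lambda_i$ and the expected total value of the clicks, when bids are truthful and there is no fraud.

A mechanism is *normalized* if, without fraud, each advertiser's expected payment lies between zero and its bid times its expected number of clicks. This allows occasional large rebates, as in [1]. All mechanisms are assumed measurable, with integrable payments.

We use Hoeffding's inequality [8] in the following form. A sum of $n$ independent bits, or of $n$ bits sampled without replacement, differs from its mean by $a$ or more with probability at most $2e^{-2a^2/n}$. For independent bits, the same bound holds for the event that some partial sum does so.

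## 3 A Split-Sample Auction

Let
$$m=\lceil T^{3/4}\rceil,\qquad \sigma=A\,L\,T^{-1/4},$$
where $A$ is a large constant depending on $K$ and $\lambda_0$.

The auction runs in phases $0,1,\dots,r$. In phase 0, each ad is shown $2m$ times for free. Phase $k\ge1$ has $3m$ *reserved* rounds for each ad, followed by $T_k=2^km$ *auction* rounds. The last number $T_r$ is reduced to fit the horizon, and at most $3Km$ leftover rounds stay blank. Thus $r=O(L)$.

Each phase produces a *record* for each ad $j$. This is a string of $n_j\ge2m$ bits, of which $\hat N_j$ are ones. In phase 0 it lists the observed clicks. Phase $k\ge1$ uses only the records of phase $k-1$, as follows.

- **Splitting.** Independently for each $j$, sample $m$ positions of the record uniformly without replacement. Let $\hat s_j$ be the number of ones in the sample. Let $\hat\rho_j=(\hat N_j-\hat s_j)/(n_j-m)$ be the fraction of ones outside it.

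- **Shares.** The share of ad $j$ is
$$x_j=\frac{(b_j(\hat s_j+1))^{1/\sigma}}{\sum_h (b_h(\hat s_h+1))^{1/\sigma}}.$$
Assign $D_j$ of the auction rounds to ad $j$, rounding at random so that $\sum_jD_j=T_k$, $\mathrm E D_j=T_kx_j$ and $|D_j-T_kx_j|<1$.

- **Prices.** Let $x_j(z)$ be the share that $j$ would receive with bid $z$. Its bill for the phase is $D_jq_j$, where
$$q_j=\hat\rho_j\Big(b_j-\frac1{x_j}\int_0^{b_j}x_j(z)\,dz\Big).$$

- **Reserved rounds.** Ad $j$ is shown in $2m$ of its reserved rounds for sure. The other $m$ are *bonus* rounds. In each of them it is shown with probability $1-\frac1K\sum_h\hat N_h/n_h$, and otherwise the slot is blank.

- **Collection.** Every click on ad $j$ in the phase is charged $b_j$, or the unpaid part of the bill if that is less. Suppose that $t$ of its auction rounds have been served. The next one is served if $j$ has already paid at least $(t+1)q_j$ in this phase. Otherwise that round is *skipped* and the slot is blank. Any amount unpaid at the end of the phase is forgiven.

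- **Recording.** The new record of ad $j$ has one bit for each of its $2m$ sure rounds and $D_j$ auction rounds. The bit is one if the round had a click or was skipped.

Advertisers pay only when clicked, never pay more than their bid per click, and receive no rebates. In particular, the auction is normalized. The bonus rounds are the tax mentioned in the introduction: every recorded click slightly reduces everyone's free exposure.

The shares are those of the exponential mechanism [14] applied to logarithms of scores. The factor in parentheses in $q_j$ is Myerson's price per click [15]; see [9] for a related combination. Collecting a per-impression debt through later per-action charges is an idea from [16].

We use two elementary properties of the shares. First, if every score $b_h(\hat s_h+1)$ changes by a factor in $[e^{-t},e^t]$, then every share changes by a factor in $[e^{-2t/\sigma},e^{2t/\sigma}]$. Second,
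$$x_j(z)\ge (z/z')^{1/\sigma}x_j(z')\ \text{ for } z\le z',\qquad\text{and hence}\qquad q_j\le\frac{\hat\rho_jb_j}{1+\sigma}.\tag{1}$$

## 4 Fraud-Proofness

As in [10], we compare a scenario with fraud to one without. We compare total utilities, and we let the advertiser change its bid as well.

**Definition 1.** *A mechanism has* gain at most $g$ *if the following holds for every advertiser $i$, all values and CTRs, and all bids of the other advertisers. For every bid $b_i$ and every scammer, the expected utility of $i$ is at most $g$ more than its expected utility with bid $v_i$ and no fraud. A family of mechanisms, one for each $T$, is* fraud-proof *if its gain is $T^{-\omega(1)}$.*

The scammer need not work for advertiser $i$. In a fraud-proof mechanism, no advertiser benefits more than negligibly from fraud committed by anyone.

**Theorem 1.** *Fix $K$ and $\lambda_0$. For a large enough constant $A$ and all large $T$, the auction of Section 3 has the following properties.*

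*(a) Its gain is at most $T^{-(\ln T)/2}$.*

*(b) Its regret is $O(T^{3/4}\log T)$. With truthful bids and no fraud, its expected revenue is at least $T$ times the second highest $v_j\lambda_j$, minus $O(T^{3/4}\log T)$.*

*(c) If all fake clicks are placed on ad $i$, then however many there are, the expected payment of $i$ is at most $T\max_{j\ne i}b_j\lambda_j+O(T^{3/4}\log T)$.*

Part (c) is the counterpart of the guarantee in [10] for the victim of an attack.

The proof first shows that fraud cannot make exposure cheaper on average. It can only correct the auction's sampling error. We then show that such corrections are worth less than the bonus rounds they destroy. Until $A$ is chosen, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$.

**Genuine records.** For each recorded round of ad $j$, consider the bit indicating a genuine click. For a skipped round, draw an imaginary bit with the same distribution. These bits form the *genuine record*. The observed record is at least the genuine record in every position. Let $N_j,s_j,\rho_j$ be computed from the genuine record, using the same split as for $\hat N_j,\hat s_j,\hat\rho_j$.

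Condition on the history up to the moment when the rounds of phase $k$ are assigned. This fixes the lengths $n_j$ of that phase's records. For those records, whatever the bids and the scammer,
$$s_j\sim\mathrm{Bin}(m,\lambda_j),\qquad \mathrm E\rho_j=\lambda_j,\qquad\text{and all the } s_j,\rho_j\text{ are independent.}\tag{2}$$

We measure the fraud in the records of phase $k$, and in their samples, by
$$\Delta=\Delta_k=\sum_j\frac{\hat N_j-N_j}{n_j},\qquad d=\sum_j\frac{\hat s_j-s_j}{m}.$$
Given the records, $md$ is a sum of independent hypergeometric variables. So $d$ has mean $\Delta$ and variance at most $\Delta/m$.

Let $\eta=L/\sqrt m$, and note that $\eta=o(\sigma)$. Call phase $k$ *typical* if its records and their split satisfy
$$|s_j/m-\lambda_j|\le\eta\ \text{ and }\ |\rho_j-\lambda_j|\le L/\sqrt{n_j}\ \text{ for all } j,\qquad d\le\Delta+K\eta .$$
Since $n_j-m\ge n_j/2$, Hoeffding's inequality shows that a phase is atypical with probability $O(e^{-L^2})$.

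**Lemma 1.** *Except with probability $O(Te^{-L^2})$, all phases are typical, and every ad that receives no fake click has no skipped round and pays all its bills in full.*

*Proof.* Outside an event of the stated probability, all phases are typical, and every prefix of length $\ell$ of a genuine record of ad $j$ has at least $\lambda_j\ell-L\sqrt T$ ones. Let $j$ receive no fake click, and use induction on the phases.

The previous record of $j$ is genuine, so (1) gives $q_j\le(\lambda_j+\eta)b_j/(1+\sigma)\le\lambda_jb_j$. Suppose that its first $t-1$ auction rounds were served, where $t\le D_j$. It has then had at least $\lambda_j(2m+t-1)-L\sqrt T\ge\lambda_jt$ clicks in the phase. So it has paid at least $\min\{D_jq_j,\lambda_jb_jt\}\ge tq_j$, and its next round is served. Taking $t=D_j$ shows that the bill is paid. ∎

**Thresholds.** Fix an advertiser $i$ and the bids of its rivals. We drop the subscript $i$ from $v,b,\lambda,n,N,s,\rho$ and their hatted versions, and put $w=v\lambda$. Let $G$ be an auxiliary independent random variable with $\Pr[G<y]=y^{1/\sigma}/(1+y^{1/\sigma})$ for $y>0$. Define
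$$\hat H=\Big(\sum_{j\ne i}(b_j(\hat s_j+1))^{1/\sigma}\Big)^{\sigma},\qquad \hat\tau=\frac{\hat H\,G}{\hat s+1}.$$
Define $H$ and $\tau$ in the same way from the genuine counts. Then $x_i(z)=\Pr_G[\hat\tau<z]$. Integration by parts gives $x_iq_i=\mathrm E_G[\hat\rho\hat\tau\mathbf 1(\hat\tau<b)]$. Hence
$$x_i(w-q_i)=\varphi(b),\qquad\text{where}\quad\varphi(z)=\mathrm E_G\big[(w-\hat\rho\hat\tau)\mathbf 1(\hat\tau<z)\big].\tag{3}$$

Write $\mathrm E'$ for expectation over $G$ and the split, with the history through the end of phase $k$ fixed. The next lemma plays the role of the cancellation in [10]. The hypergeometric inequality in its proof is familiar from work on false discovery rates [3].

**Lemma 2.** *For every event $W$ determined by $\hat s_1,\dots,\hat s_K$ and $G$,*
$$\mathrm E'[\hat\rho\hat\tau\mathbf 1_W]\ge\mathrm E'[\rho\tau\mathbf 1_W].$$

*Proof.* Put $Z=(N-s)/(s+1)$ and $\hat Z=(\hat N-\hat s)/(\hat s+1)$. Then $\rho\tau=HGZ/(n-m)$ and $\hat\rho\hat\tau=\hat HG\hat Z/(n-m)$.

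Condition on $\hat s_1,\dots,\hat s_K$ and $G$. The sampled ones of ad $i$ form a uniform $\hat s$-subset of its $\hat N$ observed ones, of which $N$ are genuine. The conditional mean of $Z$ is therefore
$$\sum_{t\ge0}\frac{N-t}{t+1}\,\frac{\binom Nt\binom{\hat N-N}{\hat s-t}}{\binom{\hat N}{\hat s}}
=\sum_{t\ge0}\frac{\binom N{t+1}\binom{\hat N-N}{\hat s-t}}{\binom{\hat N}{\hat s}}
\le\frac{\binom{\hat N}{\hat s+1}}{\binom{\hat N}{\hat s}}=\hat Z,$$
by Vandermonde's identity. The lemma follows because $H\le\hat H$. ∎

We now bound what fraud in phase $k$ can earn in phase $k+1$. Let
$$\delta=L/\sqrt n\le\eta,\qquad J=[\,v(1-3\delta/\lambda),\ v(1+3\delta/\lambda)\,],\qquad\kappa=2/\lambda_0 .$$
Let $\tilde b$ be the point of $J$ closest to $b$. It lies between $b$ and $v$, and it is determined when the rounds of phase $k$ are assigned. Let $X$ be the share of $i$ when its score is $v\lambda$ and its rivals' scores are $b_j\lambda_j$. Define the *excess*
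$$\xi_k=\mathrm E'[\varphi(b)^+]-\mathrm E'[(w-\rho\tau)\mathbf 1(\tau<\tilde b)].$$
Let $\pi_k$ be the probability, over the split, that phase $k$ is atypical.

**Lemma 3.** *(i) We have $\xi_k\le O(vX\delta\min\{\delta,\Delta\}/\sigma)+O(\pi_k)$.*

*(ii) If $b\le ve^{-\sigma}$ and $\Delta\le\sigma/(4\kappa)$, then $\xi_k\le O(\pi_k)$.*

*Proof.* In each comparison below, the quantity being bounded is at most $1$ and the quantity subtracted is at least $-1$. Atypical splits therefore contribute $O(\pi_k)$, and we make pointwise comparisons only for typical splits.

For a typical split, $w/\rho\in J$, and $(s_j+1)/m=\lambda_je^{\pm o(\sigma)}$ for all $j$. Hence $\Pr_G[\tau<ve^\sigma]=O(X)$. By the first inequality in (1),
$$\Pr_G\big[z\le\tau\le ze^t\big]=O(Xt/\sigma)\qquad\text{whenever } t\ge0 \text{ and } ze^t\le ve^\sigma.\tag{4}$$
Also $s_j+1\ge m/\kappa$, so every ratio $(\hat s_j+1)/(s_j+1)$ lies in $[1,1+\kappa d]$. The same is then true of $\hat H/H$, and so
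$$|\ln(\hat\tau/\tau)|\le\kappa d.\tag{5}$$

Let $W$ be the event that $\hat\tau<b$ and $\varphi(b)>0$. Lemma 2 gives
$$\mathrm E'[\varphi(b)^+]=\mathrm E'[(w-\hat\rho\hat\tau)\mathbf 1_W]\le\mathrm E'[(w-\rho\tau)\mathbf 1_W].\tag{6}$$

We prove (ii) first. Here $\tilde b$ is the left endpoint of $J$, and $\kappa d\le\sigma/2$. By (5), $W$ implies $\tau<ve^{-\sigma/2}\le\tilde b$. Since $\tilde b\le w/\rho$, we have $w-\rho\tau\ge0$ whenever $\tau<\tilde b$. Thus $(w-\rho\tau)\mathbf 1_W\le(w-\rho\tau)\mathbf 1(\tau<\tilde b)$, and (ii) follows from (6).

For (i), bound the last integrand in (6) by $(w-\rho\tau)^+$. This differs from $(w-\rho\tau)\mathbf 1(\tau<\tilde b)$ only when $\tau\in J$, and then by $O(v\delta)$. By (4), this happens with probability $O(X\delta/\sigma)$. So $\xi_k\le O(vX\delta^2/\sigma)+O(\pi_k)$, which proves (i) when $\Delta\ge\delta$.

Now suppose that $\Delta<\delta$. Since $0\le\hat\rho-\rho\le2\Delta$, we have $\hat\rho\in[\lambda-\delta,\lambda+3\delta]$, and so $w/\hat\rho\in J$. The function $\varphi$ increases up to $w/\hat\rho$ and decreases afterwards. Therefore $\varphi(b)\le\varphi(\tilde b)$. Moreover, $\hat\rho\tilde b=w(1+O(\delta))$ and $\delta=o(\sigma)$, so (1) and (3) give
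$$\varphi(\tilde b)\ge x_i(\tilde b)\Big(w-\frac{\hat\rho\tilde b}{1+\sigma}\Big)\ge0 .$$
Thus $\varphi(b)^+\le\varphi(\tilde b)$ for typical splits. Applying Lemma 2 to the event $\hat\tau<\tilde b$, we obtain
$$\xi_k\le\mathrm E'\Big[(w-\rho\tau)\big(\mathbf 1(\hat\tau<\tilde b)-\mathbf 1(\tau<\tilde b)\big)\Big]+O(\pi_k).$$
By (5), the indicators differ only if $\tau\in[\tilde be^{-\kappa d},\tilde be^{\kappa d}]$, where $d\le\delta+K\eta=o(\sigma)$. In that interval $|w-\rho\tau|=O(v(\delta+d))$. By (4), the interval has probability $O(Xd/\sigma)$. Finally, since $1/m\le\delta$,
$$\mathrm E'[\delta d+d^2]\le\delta\Delta+\Delta^2+\Delta/m\le3\delta\Delta .$$
This proves (i). ∎

*Proof of Theorem 1.* **(a)** Let $\bar\lambda$ be the average of the $K$ CTRs, and let $\Phi=\mathrm E(w-\lambda\tau)^+$. By (2), $\Phi$ does not depend on the phase, on $b$, or on the scammer. Again by (2),
$$\mathrm E[(w-\rho\tau)\mathbf 1(\tau<\tilde b)]=\mathrm E[(w-\lambda\tau)\mathbf 1(\tau<\tilde b)]\le\Phi,\tag{7}$$
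with equality when $b=v$. Put
$$U^*=2mw+\sum_{k=1}^r\big(mw(3-\bar\lambda)+T_k\Phi\big).$$

Suppose first that $b=v$ and there is no fraud. Consider an *ideal run*, in which no round is skipped and all bills are paid. By (3) and (7), the expected utility of $i$ in this run is exactly $U^*$. By Lemma 1, its expected utility in the actual run is at least $U^*-O(T^2e^{-L^2})$.

Now take any bid and any scammer. Each display of ad $i$ has expected value $w$, and $i$ pays at least $q_i$ for each auction round served. Given the history through phase $k$, its expected utility in phase $k+1$ is therefore at most
$$2mw+mw\Big(1-\frac1K\sum_j\frac{N_j}{n_j}-\frac{\Delta_k}K\Big)+T_{k+1}\mathrm E'[\varphi(b)^+].$$
Summing over the phases and using (7), its total expected utility is at most
$$U^*+\sum_{k=0}^{r-1}\mathrm E\Big[T_{k+1}\xi_k-\frac{mw}K\Delta_k\Big].\tag{8}$$

Put $\Delta_{-1}=0$. We claim that if $k=0$ or phase $k-1$ is typical, then
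$$T_{k+1}\xi_k\le O(mv/A)\,(\Delta_k+\Delta_{k-1})+O(T\pi_k).\tag{9}$$
There are three cases. We omit the term $O(T\pi_k)$ in each.

*Case 1: $\max\{\Delta_k,\Delta_{k-1}\}>\sigma/(4\kappa)$.* We have $\delta^2\le L^2/m$ and $m^2\sigma^2\ge A^2L^2T$. Lemma 3(i) gives
$$T_{k+1}\xi_k\le O\big(vTL^2/(m\sigma)\big)=O(mv\sigma/A^2).$$
This implies (9), since $\sigma=O(\Delta_k+\Delta_{k-1})$.

*Case 2: both are at most $\sigma/(4\kappa)$, and $b\le ve^{-\sigma}$.* Lemma 3(ii) gives (9).

*Case 3: both are at most $\sigma/(4\kappa)$, and $b>ve^{-\sigma}$.* We first show that the record of ad $i$ in phase $k$ has length $n=\Omega(T_{k+1}X)$. For $k=0$, this holds because $n=2m\ge T_1$. For $k\ge1$, the typical split of phase $k-1$ has $\kappa d\le\sigma/2$. Each $(\hat s_j+1)/m$ in that split is then within a factor $e^\sigma$ of $\lambda_j$. So the share of $i$ in phase $k$ is $x_i=\Omega(X)$, and $n\ge T_kx_i\ge T_{k+1}x_i/2$.

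It follows that $T_{k+1}X\delta=O(L\sqrt{T_{k+1}X})=O(L\sqrt T)$. Lemma 3(i) now gives
$$T_{k+1}\xi_k\le O\big(v\Delta_kL\sqrt T/\sigma\big)=O(mv\Delta_k/A).$$
This proves (9).

If phase $k-1$ is atypical, we use the bound $\xi_k\le2$. Choose $A$ so large that the factor $O(mv/A)$ in (9) is at most $mv\lambda_0/(2K)$. Each $\Delta_k$ occurs in at most two instances of (9), so these terms are cancelled by the negative terms in (8). Since $\mathrm E\pi_k=O(e^{-L^2})$, the expected utility is at most $U^*+O(rTe^{-L^2})$. The gain is therefore $O(T^2e^{-L^2})$, which is at most $e^{-L^2/2}$ for large $T$.

**(b)** By Lemma 1 it suffices to consider the ideal run. There are $O(mL)$ rounds other than auction rounds. Let $w_j=v_j\lambda_j$ and $p_j=\max_{h\ne j}w_h$. After a typical phase,
$$x_j(z)\le\min\{1,\ 2(z\lambda_j/p_j)^{1/\sigma}\}.$$
Since $(1-y)y^{1/\sigma}\le\sigma$ for $y\in[0,1]$, the expected welfare lost in an auction round is $O(\sigma)$. The regret is thus $O(mL+\sigma T)=O(T^{3/4}\log T)$.

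By (7), the expected utility of $j$ per auction round is $\lambda_j\mathrm E\int_0^{v_j}x_j(z)\,dz$. By the bound above, this is at most $(w_j-p_j)^++O(\sigma)$. The terms $(w_j-p_j)^+$ add up to the gap between the two highest $w_j$. Revenue is welfare minus the advertisers' utilities, so the revenue bound follows.

**(c)** The payment of $i$ in phase $k+1$ is at most its bill, whose expectation is at most $T_{k+1}\mathrm E[\hat\rho\hat\tau]$. Given the records, $\hat H$, $G$ and $\hat Z$ are independent. The calculation in Lemma 2 gives
$$\mathrm E'\hat Z\le\binom n{m+1}\Big/\binom nm=\frac{n-m}{m+1}.$$
Also $\mathrm EG\le1+\int_1^\infty y^{-1/\sigma}dy=1/(1-\sigma)$. Hence $\mathrm E[\hat\rho\hat\tau]\le\mathrm E\hat H/((1-\sigma)(m+1))$.

We always have $\hat H\le K^\sigma\max_{j\ne i}b_j(\hat s_j+1)$. By Lemma 1, the rivals' records are genuine and all phases are typical, except with probability $O(Te^{-L^2})$. Therefore $\mathrm E[\hat\rho\hat\tau]\le\max_{j\ne i}b_j\lambda_j+O(\sigma)$. Summing over the phases proves (c). ∎

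## 5 Mechanisms with Smaller Regret

We now show that the exponent $3/4$ cannot be improved. The attack is modest. An advertiser changes its bid slightly and places an expected $O(\sqrt T)$ fake clicks on its own ad, using only what it sees of that ad's displays and clicks.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all $K\ge2$ and all large $T$. If a normalized mechanism has gain at most $g$ and regret at most $R$, where $\sqrt T\le R\le c(T/\ln T)^{3/4}$, then*
$$g\ge\frac{c\,T}{R\ln T}.$$
*In particular, a normalized mechanism with gain less than $(T/\ln T)^{1/4}$ has regret more than $c(T/\ln T)^{3/4}$.*

*Proof.* The idea is to write an honest click process as the average of two processes, one of which receives more displays than the other. An advertiser with a slightly lower CTR can forge either one. It prefers the first if its value is a little higher, and the second if its value is a little lower. When we add the two resulting inequalities, the payment rule drops out.

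Give every advertiser other than the first the CTR $1$, and the value and bid $p=1/4$. Suppose that advertiser 1 has CTR $\mu$ and bids $b$, and that there is no fraud. Let $I(b,\mu)$ be its expected number of displays and $P(b,\mu)$ its expected payment. The regret bound gives
$$(p-b\mu)\,I(b,\mu)\le R\qquad\text{and}\qquad(b\mu-p)\,(T-I(b,\mu))\le R.\tag{10}$$

For $0<w\le1/3\le\mu\le1$, let
$$U(w,\mu)=wI(w/\mu,\mu)-P(w/\mu,\mu).$$
This is the honest utility of an advertiser with CTR $\mu$ and value $w$ per impression. Normalization gives $0\le U(w,\mu)\le wI(w/\mu,\mu)$. An advertiser with value $w'$ per impression may also bid $w/\mu$, so
$$U(w,\mu)+(w'-w)\,I(w/\mu,\mu)\le U(w',\mu)+g.\tag{11}$$
We may assume that $g\le R$, since $R\ge T/R$. Put $\gamma=4R/T$, which is at most $1/50$ for large $T$.

*Utility near the threshold is small.* For $0<t<p/2$, inequalities (10) and (11) give $U(p-t,\mu)\le U(p-2t,\mu)+R+g$. For $p/2\le t<p$, normalization and (10) give $U(p-t,\mu)\le R$. Starting from $t=\gamma$ and doubling $O(L)$ times, we find $U(p-\gamma,\mu)=O(RL)$. One more use of (11) gives
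$$0\le U(w,\mu)\le O(RL)\qquad\text{for }|w-p|\le\gamma.\tag{12}$$

*Two click processes.* Let $\mu\in[2/5,3/5]$. Describe the clicks by bits $y_1,\dots,y_T$, where $y_t$ is the outcome that the mechanism sees if it shows ad 1 in round $t$. Under the honest law, these bits are independent with mean $\mu$.

Let $S_t=\sum_{u\le t}(y_u-\mu)$. Let $M_t$ be this sum stopped when its absolute value first reaches $\sqrt{TL}$. Put $\theta=1/(4\sqrt{TL})$, so that $|\theta M_t|\le1/2$. Let $Q^+$ and $Q^-$ be the laws with densities $1+\theta M_T$ and $1-\theta M_T$ relative to the honest law. Their average is the honest law.

Since $M$ is a martingale under the honest law, the probability under $Q^\pm$ that $y_t=1$, given the earlier bits, is
$$\mu_t=\mu\pm\frac{\theta\mu(1-\mu)}{1\pm\theta M_{t-1}}$$
before stopping, and $\mu_t=\mu$ afterwards. In either case $|\mu_t-\mu|\le\theta/2$.

An advertiser with true CTR $\lambda=\mu-\theta$ can generate either law. When its ad is shown and has no genuine click, it adds a click with probability $(\mu_t-\lambda)/(1-\lambda)$. When its ad is not shown, it draws $y_t$ privately with mean $\mu_t$. The resulting sequence has law $Q^\pm$ and is independent of the mechanism's coins. The expected number of fake clicks is at most $3\theta T/2$.

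Let $Y$ be the number of displays of ad 1 with bid $b$, and put $\Gamma(b,\mu)=\mathrm E[M_TY]$ under the honest law. Under $Q^\pm$, the expected number of displays is $I\pm\theta\Gamma$. The two expected payments add up to $2P$.

Differentiating the polynomial $I(b,\cdot)$ gives $\mathrm E[S_TY]=\mu(1-\mu)\,\partial I/\partial\mu$. By Hoeffding's inequality, $M_T\ne S_T$ with probability at most $2T^{-2}$. Since $|S_T-M_T|\,Y\le T^2$,
$$\Big|\Gamma(b,\mu)-\mu(1-\mu)\frac{\partial I}{\partial\mu}(b,\mu)\Big|\le2.\tag{13}$$

*Two attacks.* Let $|w-p|\le\gamma$ and $\varepsilon=\theta/250$. Consider two possible types of advertiser 1, both with CTR $\lambda=\mu-\theta$, with values $w+\varepsilon$ and $w-\varepsilon$ per impression. Each bids $w/\mu$. The first generates the law that receives more displays, and the second generates the other. Their expected utilities add up to
$$(w+\varepsilon)(I+\theta|\Gamma|)+(w-\varepsilon)(I-\theta|\Gamma|)-2P=2U(w,\mu)+2\varepsilon\theta|\Gamma|.$$
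Neither gains more than $g$, so
$$\begin{aligned}2\varepsilon\theta\,|\Gamma(w/\mu,\mu)|\le{}&\big[U(w+\varepsilon,\lambda)-2U(w,\lambda)+U(w-\varepsilon,\lambda)\big]\\&+2\big[U(w,\lambda)-U(w,\mu)\big]+2g.\end{aligned}\tag{14}$$

*Averaging.* Integrate (14) over $w\in[p-\gamma,p+\gamma]$ and $\mu\in[2/5,3/5]$, with $\lambda=\mu-\theta$.

By (11), the difference $f(w)=U(w+\varepsilon,\lambda)-U(w,\lambda)$ lies in $[-g,\varepsilon T+g]$. The first bracket in (14) is $f(w)-f(w-\varepsilon)$. Its integral over $w$ telescopes to at most $\varepsilon(\varepsilon T+2g)$. By (12), the integral of the second bracket over $\mu$ telescopes to at most $O(\theta RL)$. Since $\varepsilon\le\gamma$, the right side of (14) integrates to at most
$$\varepsilon^2T+O(\gamma g)+O(\gamma\theta RL).$$

On the left, substitute $w=b\mu$ and keep only the bids $b\in[0.45,0.55]$. For such a bid, the whole interval $(p-\gamma)/b\le\mu\le(p+\gamma)/b$ lies in $[2/5,3/5]$. By (10), $I(b,\mu)$ goes from at most $T/4$ to at least $3T/4$ across this interval. Also $\mu^2(1-\mu)\ge0.096$ there. Using (13),
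$$\iint|\Gamma|\,dw\,d\mu=\iint|\Gamma|\,\mu\,d\mu\,db\ \ge\ 0.1\,(0.048\,T-2)\ \ge\ T/250 .$$
So the left side of (14) integrates to at least $2\varepsilon^2T$.

We conclude that $\varepsilon^2T=O(\gamma g+\gamma\theta RL)$. Since $\varepsilon^2T=\Theta(1/L)$, this says that for an absolute constant $C$,
$$1\le C\Big(\frac{gRL}{T}+R^2\Big(\frac LT\Big)^{3/2}\Big).$$
The second term in parentheses is at most $c^2$. For small enough $c$, the first term must therefore be at least $c$. The last statement of the theorem follows by taking $R=c(T/L)^{3/4}$. ∎

Theorem 2 applies to the truthful auction of [1], and shows that fraud can gain $\tilde\Omega(\sqrt T)$ in it. No other normalized payment rule for the same allocation can prevent a gain of this size.

## 6 Discussion

For one slot and constant CTRs, we have shown that advertisers' incentive to commit click fraud can be made negligible, and that the optimal regret for doing so is $\tilde\Theta(T^{3/4})$. We close with the limits of this conclusion.

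**Pay-Per-Acquisition.** The positive result depends on the scammer being unable to hide genuine clicks. An advertiser who reports its own sales can both invent and hide them. It can then generate $Q^\pm$ from the true rate $\lambda=\mu$, and the second bracket in (14) vanishes. The same proof gives $g=\Omega(T/(R\log T))$ for all $\sqrt T\le R\le T/200$. So in that setting, no normalized mechanism has both negligible gain and sublinear regret.

**Other Motives for Fraud.** Our advertisers care about their own value and payment. Theorem 1 makes honest play an equilibrium up to a negligible error, whatever they know about the CTRs. It does not say that honesty is a best response to a rival who is already committing fraud, and it gives no welfare guarantee in that case. Nor does it deter a publisher who shares in the revenue, or a rival acting from spite, although part (c) limits the bill of a single victim.

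**Open Questions.** The gain in Theorem 1 is negligible, and we do not know whether it can be made exactly zero at the same regret. We have not determined the optimal dependence on $K$ and $\lambda_0$, or whether the bound $T/R$ is tight below the threshold. It would also be useful to treat several slots, and traffic whose volume varies over time in an unknown way.

## References

1. M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.
2. M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.
3. R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43(5), 2015.
4. M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Multi-armed bandit problems with strategic arms. In *COLT*, 2019.
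5. N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. In *ACM EC*, 2009.
6. Z. Feng, D. Parkes, and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*, 2020.
7. J. Goodman. Pay-per-percentage of impressions: an advertising method that is highly robust to fraud. In *Workshop on Sponsored Search Auctions*, 2005.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
9. Z. Huang and S. Kannan. The exponential mechanism for social welfare: private, truthful, and nearly optimal. In *FOCS*, 2012.
10. N. Immorlica, K. Jain, M. Mahdian, and K. Talwar. Click fraud resistant methods for learning click-through rates. In *WINE*, 2005.
11. K. Kandasamy, J. E. Gonzalez, M. I. Jordan, and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *Journal of Machine Learning Research*, 24, 2023.
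12. T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.
13. M. Mahdian and K. Tomak. Pay-per-action model for online advertising. In *WINE*, 2007.
14. F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
15. R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.
16. H. Nazerzadeh, A. Saberi, and R. Vohra. Dynamic cost-per-action mechanisms and applications to online advertising. In *WWW*, 2008.
17. Y. Xu, B. Kumar, and J. Abernethy. On the robustness of epoch-greedy in multi-agent contextual bandit mechanisms. arXiv:2307.07675, 2023.
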